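# Selection of $n^{1-\epsilon}$ randomly placed, discrete fixed effects in linear mixed models without the irrepresentable condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex methods for selecting fixed effects in high-dimensional linear mixed models are sign consistent under an irrepresentable condition, which strongly correlated regressors violate. We show that for randomly placed, discrete effects no condition of this kind is needed for selection in polynomial time, even when the number $s$ of relevant regressors is almost as large as the number $n$ of observations.

We assume independent fixed effects with known distributions on a finite set, for example $\{0,1\}$, and Gaussian random effects and errors with a known upper bound on their covariance. For every design and every fixed $k$, our method runs in polynomial time and has squared prediction error at most $s^{1+1/k}$ times logarithmic factors. It finds the relevant regressors exactly if every set of that many regressors has a least singular value exceeding the noise level, divided by the spacing of the effects, by a polylogarithmic factor. For polynomially many regressors of polynomial size, this allows $s=n^{1-\epsilon}$. The number of random effects may exceed $n$. The logarithmic factors are large, and the result is theoretical.

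## 1 Introduction

This paper concerns variable selection in linear mixed models (LMM) with more regressors than observations. The penalised likelihood of such a model is not convex [16]. Jakubík [9] replaced it by a LASSO with a ridge penalty on the random effects and studied its sign consistency under a version of the irrepresentable condition of [20]. Li, Cai and Li [13] obtained optimal rates for a related convex method when the regressors have a well-conditioned covariance matrix. In genetics, which motivates [9], regressors are often close to collinear and neither assumption is safe.

Some assumption is needed, because sparse regression with an ill-conditioned design is computationally hard in the worst case, under standard hypotheses [14, 19]. The simulations in [9] suggest a different one: their relevant regressors are drawn at random and all have effect one. Binary effects are also a standard model in the study of Gaussian designs [8]. We ask how many such effects can be selected efficiently when the design is *arbitrary*.

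For random supports and signs, nearly linear sparsity is attainable for incoherent designs of small operator norm [4, 17]; see [6] for subsampled unitary matrices. Preconditioning handles several structured ill-conditioned designs [10, 11]. The closest result is due to Chandrasekaran, Meka and Stavropoulos [5]. They allow an arbitrary normalised design, a random support and arbitrary effects with $\|X\beta\|^2\le n$. At unit noise level they obtain in polynomial time a squared prediction error of order $s^2\sqrt n$, up to logarithms. They also prove that preconditioners of their type must leave $\Omega(s^2)$ coordinates unpenalised. Exhaustive search achieves the order $s\log p$.

We obtain the order $s^{1+1/k}$, up to logarithms, in polynomial time for each fixed $k$ (Theorem 1). We also obtain exact selection under a lower bound on sparse singular values (Theorem 2). The column norms enter only through a logarithm, so the design may be very badly conditioned. Unlike [5], we restrict the values of the effects. Either they have known distributions on a finite set, or they have random signs and moduli in a known finite set, whose size then multiplies $s$.

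Two difficulties appear once $s$ exceeds $\sqrt n$. First, by the birthday effect, some relevant regressors may nearly cancel each other. We handle them by following small groups of regressors as single objects. Second, the many weak correlations between regressors can no longer be added in absolute value. Random signs make them cancel, but an adaptive method learns the signs as it proceeds. Our method is arranged so that, given all its decisions, the signs follow a high-temperature Ising model with no external field. They therefore continue to cancel.

The method is a form of matching pursuit [15] with tests prepared in advance. Adding noise to adaptive tests is an idea from adaptive data analysis [7]. The other borrowed tools are credited where they are used.

Section 2 describes the model and the method. Section 3 proves the prediction bound and sign consistency. Section 4 shows how to choose the thresholds. Section 5 discusses the random effects, including the case $q>n$, and Section 6 concludes.

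## 2 Variable selection

We consider the LMM
$$Y=X\beta+Zu+\varepsilon,$$
where

- $X$ is a fixed $n\times p$ matrix with columns $x_j$, and $Z$ is a fixed $n\times q$ matrix;
- $u\sim\mathcal N(0,D)$, $\varepsilon\sim\mathcal N(0,\sigma_\varepsilon^2I)$ and $\beta$ are independent;
- $V=ZDZ^{\mathsf T}+\sigma_\varepsilon^2I$ is unknown, but $V\preceq V_0$ for a known positive definite $V_0$.

We multiply $Y$ and $X$ by $V_0^{-1/2}$ and keep their names. From now on,
$$Y=X\beta+\xi,\qquad \xi=\Gamma g,\qquad g\sim\mathcal N(0,I_n),\qquad \|\Gamma\|\le1 .$$
Norms are Euclidean for vectors and spectral for matrices.

Let $\mathcal A\ni0$ be a known set of $m\ge2$ real numbers, and let $1\le s\le p/4$ be known. We assume one of the following.

- **(A)** The $\beta_j$ are independent with known distributions on $\mathcal A$. Moreover, $\mathrm P(\beta_j\ne0)\le1/4$ and $\sum_j\mathrm P(\beta_j\neq0)\le s$. We put $\bar s=s$.
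- **(B)** Each $j$ belongs to the support independently, with probability at most $s/p$. The moduli $|\beta_j|$ are arbitrary elements of $\mathcal A$ and may depend on the whole support. Given the moduli, the signs are independent and uniform. We put $\bar s=ms$.

### 2.1 Symmetrisation and constants

In case (A) we draw an independent copy $\beta'$, replace $(Y,\beta)$ by $(Y-X\beta',\beta-\beta')$, and undo this shift in the final estimates. In both cases the signs are now independent and uniform given the moduli.

There are also independent random sets $\mathcal M_j$, each non-empty with probability at most $1/2$, such that $|\beta_j|\in\mathcal M_j\cup\{0\}$. In case (A) take $\mathcal M_j=\{|\beta_j|\}\setminus\{0\}$. In case (B) take the positive elements of $\mathcal A$ if $j$ is in the support, and the empty set otherwise.

At most $M=pm^2$ pairs $(j,b)$ can satisfy $b\in\mathcal M_j$. For these pairs we fix known numbers with
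$$\max\{1/M,\ 2\mathrm P(b\in\mathcal M_j)\}\le w(j,b)\le1,\qquad \sum_{j,b}w(j,b)\le W:=5\bar s .$$

The method has two parameters, an integer $k\ge1$ and $\delta\in(0,1)$. Put $\kappa=2+\max_{b\in\mathcal A}|b|\cdot\max_j\|x_j\|$ and
$$L=C_0\,k\log(2npm\kappa/\delta),\qquad d=L^{120}\,\bar s\,(\bar s/\delta)^{1/k},\tag{1}$$
where $C_0$ is a sufficiently large absolute constant. We use without comment that $L$ is large and $k\le L$. The remaining constants are
$$Q=\max\{2,(W/\delta)^{1/k}\},\qquad N_0=\lceil\log_2(2\kappa W)\rceil,$$
$$\Delta=L^{-7},\qquad \gamma_*=L^{-13},\qquad t_0=L^{-17},\qquad \mu=L^{-80}/Q,\qquad \eta=\mu t_0^2/100 .$$

### 2.2 The plan

The first stage does not use $Y$. It builds a sequence of steps by following *candidates*, each of which describes a possible small part of the signal. A candidate $\omega$ has

- a vector $b_\omega\in\mathbb R^p$ whose first non-zero entry is positive; the position of this entry is the *leader* of $\omega$;
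- a weight $w_\omega$ and a residual $r_\omega\in\mathbb R^n$;
- a set $H_\omega$ of step numbers.

We write $|\omega|$ for the size of the support of $b_\omega$, and $\pi_\omega=\prod_j w(j,|b_{\omega j}|)$, with the product taken over that support. Initially there is one active candidate for each pair $(j,b)$. It has the single coefficient $b$ at position $j$, weight $w(j,b)$, residual $\gamma_*2^{-N_0}bx_j$, and $H_\omega=\emptyset$.

Step $a=1,2,\dots$ is the first of the following that applies.

**Principal component.** If $\sum_{\text{active}}w_\omega r_\omega r_\omega^{\mathsf T}$ has an eigenvalue above $\eta$, let $z_a$ be a leading unit eigenvector and put $\alpha_a=1$.

**Rescaling.** If all active residuals have norm at most $1/2$, double them and put $\alpha_a=0$, $z_a=0$. The plan ends after the $N_0$-th rescaling.

**Test.** Otherwise let $z_a$ be the direction of an active residual of norm above $1/2$. Write $t_\omega=\langle z_a,r_\omega\rangle$, choose a threshold $\lambda_a$ as specified below, and do the following.

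1. Consider every set of $\ell\ge2$ active candidates with disjoint supports, with all $|t_\omega|\ge t_0$ and $\sum|t_\omega|\ge\lambda_a-\Delta$. For each of the $2^{\ell-1}$ choices of relative signs, create a *merged* candidate. It has vector $\sum\pm b_\omega$, residual $\sum\pm r_\omega$, set $\bigcup H_\omega$ and weight $Q^{\ell-1}\prod w_\omega$. Its parents remain active.
2. Process all active candidates, including the new ones. To *reduce* $\omega$ means to subtract $\lambda_a\operatorname{sign}(t_\omega)z_a$ from $r_\omega$ and to add $a$ to $H_\omega$.
   - If $|t_\omega|<\lambda_a-\Delta$, leave $\omega$ unchanged.
   - If $|t_\omega|\ge\lambda_a+\Delta$, reduce $\omega$.
   - Otherwise $\omega$ *ties*. Replace it by two new copies, each of weight $2w_\omega$, and reduce one of them.

A new candidate with $w_\omega\ge(W/\delta)\pi_\omega$ is *discarded* immediately. The others are *retained*.

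Let $F_a$ be the weight of the candidates that are active at the start of the test and have $|t_\omega|\ge\lambda_a+\Delta$. Let $G_a$ be the weight of those active at the start that tie, plus the weight of all merged candidates created in this step, including discarded ones. Section 4 shows that $\lambda_a$ can always be chosen so that
$$\lambda_a\ge1/L,\qquad 0<F_a\le\mu,\qquad G_a\le L^{-5}F_a.\tag{2}$$
For a test we put $\alpha_a=F_a/\mu$.

Every step ends by multiplying all active residuals by
$$B_a=I-\alpha_az_az_a^{\mathsf T}.$$
Let $N$ be the number of steps, $A_a=B_{a-1}\cdots B_1$ and $A=A_{N+1}$. Since $0\le\alpha_a\le1$,
$$\|B_av\|^2\le\|v\|^2-\alpha_a\langle z_a,v\rangle^2\qquad\text{for all }v.\tag{3}$$

### 2.3 Applying the plan to the data

Start with $R=\gamma_*2^{-N_0}Y$ and $H=\emptyset$. At a rescaling, double $R$. At a test, compute
$$y_a=\langle z_a,R\rangle+L^{-8}e_a$$
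with a fresh standard normal $e_a$. If $|y_a|\ge\lambda_a$, subtract $\lambda_a\operatorname{sign}(y_a)z_a$ from $R$ and add $a$ to $H$. End every step by multiplying $R$ by $B_a$.

The estimate of $X\beta$ is
$$\hat f=Y-R/\gamma_* .$$
For selection, let $U$ be the union of the supports of the candidates that are active at the end and satisfy $H_\omega\subseteq H$. Let $\hat\beta$ be a least squares estimate using the columns in $U$.

## 3 Sign consistency

**Definition 1.** A method with output $\tilde\beta$ is *sign consistent* along a sequence of models if $\mathrm P(\operatorname{sign}\tilde\beta=\operatorname{sign}\beta)\to1$. The probability is over $\beta$, $u$, $\varepsilon$ and the randomness of the method.

We first bound the size of the plan.

**Lemma 1.** *The following hold.*

*(a) The candidates created during the plan, including discarded ones, have total weight at most $10W/L^2$. Moreover $\sum_a\alpha_a\le d/L^4$. Both $N$ and the number of retained candidates are at most $e^{L/10}$.*

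*(b) A retained candidate has $|\omega|\le k$, $\|r_\omega\|\le k$, and fewer than $L-1$ ties and merges in its ancestry. It is reduced at most $2L^4$ times after the step that creates it.*

*(c) Before and after each step, $\sum_{\rm active}w_\omega r_\omega r_\omega^{\mathsf T}\preceq I$.*

*Proof.* If $\omega$ has $i$ ties in its ancestry, then $w_\omega=\pi_\omega Q^{|\omega|-1}2^i$. The rule for discarding therefore gives $|\omega|\le k$ and $|\omega|-1+i\le\log_2(W/\delta)$.

Reductions and the maps $B_a$ do not increase norms, and all norms are at most one after a rescaling. Hence $\|r_\omega\|\le|\omega|$. A reduction outside a tie lowers $\|r_\omega\|^2$ by at least $\lambda_a^2\ge L^{-2}$, and a rescaling raises it by at most one. So there are at most $(k^2+N_0)L^2\le2L^4$ such reductions. This proves (b).

Up to any given step, let $F=\sum F_a$, let $\Omega$ be the created weight, and let $N_1$ be the number of principal component steps. By (2), $\Omega\le5\sum G_a\le5L^{-5}F$.

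Consider $\sum_{\rm active}w_\omega\|r_\omega\|^2$. It starts below $W$, gains at most $W+\Omega$ at each rescaling, and gains at most $k^2\Omega$ in total from new candidates. It loses at least $F/L^2$ through reductions and at least $\eta N_1$ through principal components. Thus
$$F/L^2+\eta N_1\le LW+2L^2\Omega\le LW+10F/L^3 .$$
It follows that $F\le2L^3W$, $N_1\le LW/\eta$ and $\Omega\le10W/L^2$. Consequently
$$\sum_a\alpha_a=F/\mu+N_1\le101L^{115}QW\le d/L^4 .$$
Every retained candidate has weight at least $M^{-k}$. So there are at most $2WM^k$ of them, and at most $2L^3WM^k$ tests. This proves (a) and shows that the plan ends.

The matrix in (c) is initially at most $I$, by the choice of $N_0$. A principal component step does not increase its norm. Before any other step its norm is at most $\eta$. After a rescaling it is at most $4\eta$. After a test it is at most $\eta+2\mu k^2$, because the reduced and new candidates have total weight at most $2\mu$. ∎

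Let $r_\omega(a)$ be the residual at the start of step $a$, taken to be zero if $\omega$ is not active then. The index $N+1$ refers to the end of the plan. For a test $a$ put
$$t_{a\omega}=\langle z_a,r_\omega(a)\rangle,\qquad \bar t_{a\omega}=t_{a\omega}\mathbf 1\{|t_{a\omega}|<t_0\},\qquad h_a=A_a^{\mathsf T}z_a .$$
The next lemma shows the purpose of the maps $B_a$: they prevent many tests from looking in the same direction. The dyadic argument is the classical one for triangular truncation [12].

**Lemma 2.** *Let $\mathcal F$ be a family of retained candidates with $\|\sum_{\omega\in\mathcal F}r_\omega(a)r_\omega(a)^{\mathsf T}\|\le L^4$ for all $a$. Then, for all $c\in\mathbb R^{\mathcal F}$,*
$$\sum_{\text{tests }a}\alpha_a\Big(\sum_{\omega\in\mathcal F}c_\omega\bar t_{a\omega}\Big)^2\le4L^{15}t_0^{-2}\|c\|^2 .$$

*Proof.* Put $r_\omega(0)=0$, $B_0=I$ and $v(a)=\sum c_\omega r_\omega(a)$. Say that $\omega$ *changes* at $a$ if $r_\omega(a+1)\ne B_ar_\omega(a)$. This happens only at its creation, its replacement, a rescaling or a reduction, so at most $3L^4$ times.

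For an integer interval $J=[a',a'')$ put
$$v_J=v(a'')-B_{a''-1}\cdots B_{a'}v(a').$$
Only candidates that change in $J$ contribute to $v_J$. Hence $\|v_J\|\le2L^2\|c_J\|$, where $c_J$ is the restriction of $c$ to these candidates.

Split $[0,a)$ into dyadic intervals of distinct lengths. Then $v(a)$ is the sum of the vectors $B_{a-1}\cdots B_{a''}v_J$ over these intervals. For fixed $J$, summing (3) gives
$$\sum_{a\ge a''}\alpha_a\langle z_a,B_{a-1}\cdots B_{a''}v_J\rangle^2\le\|v_J\|^2 .$$
Over all dyadic intervals of one length, $\sum_J\|v_J\|^2\le12L^8\|c\|^2$. There are at most $L$ lengths, so the triangle inequality gives
$$\sum_a\alpha_a\Big(\sum_\omega c_\omega t_{a\omega}\Big)^2\le12L^{10}\|c\|^2\le L^{11}\|c\|^2.\tag{4}$$
In particular $\sum_a\alpha_at_{a\omega}^2\le L^{11}$ for each $\omega$.

At each test, at most $L^4/t_0^2$ members of $\mathcal F$ have $|t_{a\omega}|\ge t_0$. By the Cauchy–Schwarz inequality, the left side of (4) with $t-\bar t$ in place of $t$ is at most $L^{15}t_0^{-2}\|c\|^2$. Together with (4), this proves the claim. ∎

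A candidate *occurs* if $|b_{\omega j}|\in\mathcal M_j$ for every $j$ in its support. A pair $(\mathcal F,\mathcal F')$ of families of retained candidates is *admissible* if all members occur and no column is used twice, within a family or across the two. Let $\mathcal T(\mathcal F')$ be the set of steps at which some member of $\mathcal F'$ ties.

**Lemma 3.** *There is an event $\mathcal G$, determined by the sets $\mathcal M_j$ and of probability at least $1-\delta/2$, on which the following hold. No discarded candidate occurs, the support of $\beta$ has size at most $LW$, and every admissible pair satisfies*
$$\Big\|\sum_{\omega\in\mathcal F}r_\omega(a)r_\omega(a)^{\mathsf T}\Big\|\le L^4\ \text{ for all }a,\qquad \sum_{\omega\in\mathcal F}\bar t_{a\omega}^2\le L^2t_0^2\ \text{ for all tests }a,\tag{5}$$
$$\big\|(\bar t_{a\omega})_{a\in\mathcal T(\mathcal F'),\,\omega\in\mathcal F}\big\|\le L^2t_0,\qquad \Big\|\sum_{a\in\mathcal T(\mathcal F')}h_ah_a^{\mathsf T}\Big\|\le L^2.\tag{6}$$

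*Proof.* We use the following form of the matrix Chernoff bound [18]. Let $S$ be a sum of independent positive semidefinite matrices of order $\ell$, each of norm at most $\rho$. Then
$$\mathrm P(\|S\|\ge x)\le\ell\,2^{-x/\rho}\qquad\text{for }x\ge6\|\mathrm ES\|.\tag{7}$$

A candidate occurs with probability at most $\pi_\omega$. For a discarded one, $\pi_\omega\le\delta w_\omega/W$. By Lemma 1(a), some discarded candidate occurs with probability at most $10\delta/L^2$. By (7), more than $LW$ of the sets $\mathcal M_j$ are non-empty with probability at most $2^{-L}$.

*Comparison with independent families.* Let $\mathcal E$ and $\mathcal E'$ be independent random families, each containing every retained $\omega$ independently with probability $\pi_\omega$. We claim that the probability that some admissible pair violates (5) or (6) is at most the probability that $(\mathcal E,\mathcal E')$ does. This is the splitting argument for the van den Berg–Kesten inequality [2].

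For each candidate, each of the two families and each $j$ in the candidate's support, take an independent coin with success probability $w(j,|b_{\omega j}|)$. One column at a time, replace the requirement $|b_{\omega j}|\in\mathcal M_j$ by success of the corresponding coin. Keep the requirement that no column is used twice.

When treating column $j$, condition on all other variables. If some violating pair avoids $j$, the replacement changes nothing. Otherwise a violating pair exists exactly when $\mathcal M_j$ meets a certain set $\mathcal S$. Each $b\in\mathcal S$ has a witness that uses column $j$ once, with modulus $b$, and different values of $b$ correspond to different coins. Put $x=\mathrm P(\mathcal M_j\cap\mathcal S\neq\emptyset)\le1/2$. After the replacement, the probability of a violation is at least
$$1-\prod_{b\in\mathcal S}(1-w(j,b))\ge1-e^{-2x}\ge x .$$
When all columns have been treated, any violating pair is contained in the pair of families whose coins all succeed. That pair has the law of $(\mathcal E,\mathcal E')$. Violations persist when families are enlarged, so the claim follows.

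*Bounds for independent families.* Recall that $\pi_\omega\le w_\omega$. For the first inequality in (5), the mean is at most $I$ by Lemma 1(c), and the terms have norm at most $L^2$. For the second, the mean is at most $\eta\le t_0^2$, and the terms are at most $t_0^2$. So (7) applies with $x/\rho=L^2$ in both cases.

Now condition on a family $\mathcal E$ satisfying (5). A candidate ties at most once, so the events $a\in\mathcal T(\mathcal E')$ are independent. Their probabilities are at most $G_a\le\mu\alpha_a$. By Lemma 2, the Gram matrix formed from the selected rows $(\bar t_{a\omega})_{\omega\in\mathcal E}$ has a mean of norm at most
$$4\mu L^{15}t_0^{-2}\le4L^3t_0^2 .$$
Its terms have norm at most $L^2t_0^2$, so (7) applies with $x=L^4t_0^2$.

Finally, (3) gives $\sum_a\alpha_ah_ah_a^{\mathsf T}\preceq I$, and $\|h_a\|\le1$. So (7) applies to the last inequality in (6) with $x=L^2$.

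Each application has failure probability at most $e^{L/10}2^{-L^2}$. A union bound over the steps completes the proof. ∎

The next lemma follows the decomposition of Bauerschmidt and Bodineau [1]. What matters for us is that the exponent has no linear term.

**Lemma 4.** *Let $\nu_0$ be the law of $\zeta=(\sigma,g)$, where $g$ is standard normal and independent of the sign vector $\sigma$. Suppose $\sigma$ is split into blocks of size at most $k$, with prescribed relative signs inside each block and independent uniform signs for the blocks. Let $J$ be symmetric with $\|J\|\le1/(4k)$, and let $d\nu\propto\exp(\zeta^{\mathsf T}J\zeta/2)\,d\nu_0$. Then, for every $v$,*
$$\nu\big(|\langle v,\zeta\rangle|>2L\|v\|\big)\le2e^{-L}.$$

*Proof.* Put $J_1=J+\|J\|I$, so that $0\preceq J_1\preceq I/(2k)$. Since $\|\sigma\|$ is constant, $d\nu\propto\exp(\zeta^{\mathsf T}J_1\zeta/2)\,d\nu_1$, where $\nu_1$ differs from $\nu_0$ only by a smaller variance of $g$. The function $\psi(v)=\log\mathrm E_{\nu_1}e^{\langle v,\zeta\rangle}$ satisfies $0\preceq\nabla^2\psi\preceq kI$. Up to an additive constant,
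$$\Psi(v):=\log\mathrm E_\nu e^{\langle v,\zeta\rangle}=\log\int\exp\big(-\|x\|^2/2+\psi(v+J_1^{1/2}x)\big)\,dx .$$

The negative logarithm of the integrand has Hessian at least $I/2$ in $x$. By the Brascamp–Lieb inequality [3], the corresponding probability measure satisfies $\operatorname{Var}f\le2\mathrm E\|\nabla f\|^2$. Under this measure,
$$\nabla^2\Psi=\mathrm E\nabla^2\psi+\operatorname{Cov}(\nabla\psi)\preceq(k+2k^2\|J_1\|)I\preceq2kI .$$
The function $\Psi$ is even and $\Psi(0)=0$, so $\Psi(v)\le k\|v\|^2$. The exponential Markov inequality gives the bound $2e^{-L^2/k}\le2e^{-L}$. ∎

We compare the method with a *reference run*, which is used only in the analysis. Condition on the moduli of $\beta$, and suppose that $\mathcal G$ holds. The reference run keeps a *current* family of active candidates with disjoint supports such that
$$\beta=\sum_{\rm current}\sigma_\omega b_\omega,$$
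where $\sigma_\omega$ is the sign of $\beta$ at the leader of $\omega$. It starts with the candidates $(j,|\beta_j|)$ for $\beta_j\ne0$.

At a test $a$, let $\mathcal L$ consist of the current candidates with $|t_{a\omega}|\ge t_0$. The contribution of the other candidates and of the noise is
$$I_a=\sum_{\rm current}\sigma_\omega\bar t_{a\omega}+\gamma_a\langle h_a,\xi\rangle,\tag{8}$$
where $\gamma_a\le\gamma_*$ is $\gamma_*2^{-N_0}$ doubled once for each earlier rescaling.

If $\sum_{\mathcal L}|t_{a\omega}|<\lambda_a-\Delta$, the current family is kept. Otherwise the test has an *owner* $\omega$. If $\mathcal L$ has one member, that member is the owner. If it has several, we reveal their relative signs and replace them by the corresponding merged candidate, which is the owner. If the owner ties, we also reveal
$$o_a=\sigma_\omega(I_a+L^{-8}e_a).$$
We then continue with its reduced copy if $|t_\omega+o_a|\ge\lambda_a$, and with the other copy otherwise.

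All candidates used by this run occur, so none is discarded. The revealed relative signs and the numbers $o_a$ form the *history*. The history determines the current family.

**Lemma 5.** *Given moduli for which $\mathcal G$ holds, the following are true.*

*(a) Given any history in which all $|o_a|<\Delta$, the conditional law of $\zeta=(\sigma,g)$ has the form in Lemma 4. Here $\sigma$ is the vector of signs on the support of $\beta$.*

*(b) With probability at least $1-3Ne^{-L}$, all $|o_a|<\Delta$ and the method agrees with the reference run. That is, at the end,*
$$R=\sum_{\rm current}\sigma_\omega r_\omega+\gamma_*A\xi,\qquad H=\bigcup_{\rm current}H_\omega.\tag{9}$$

*Proof.* Write $I_a=\langle K_a,\zeta\rangle$, where $K_a$ is determined by the history before step $a$. By (5),
$$\|K_a\|\le Lt_0+\gamma_*\le L^{-11}.\tag{10}$$
Fix a history. Let $K$ be the matrix with rows $K_a$, for the steps at which an owner has tied. We first show that
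$$\|K\|\le L^{-11}.\tag{11}$$

The candidates used so far form a forest, with one tree for each current candidate. Give initial candidates depth zero, and any other candidate one more than the largest depth of its parents. There are at most $L$ depths, and used candidates of equal depth have disjoint supports. Each row of $K$ belongs to the tree of the candidate that tied. Each sign coordinate belongs to the tree containing its column.

Consider the part of $K$ that acts on $\sigma$. The entries whose row and column belong to the same tree form a block diagonal matrix. Its blocks have at most $L$ rows and $k$ columns, and its entries are at most $t_0$ in modulus. Its norm is therefore at most $Lt_0$.

For the other entries we decouple, as in [17]. Assign the trees independently and uniformly to two groups. The matrix of these entries is four times the expectation of the matrix that keeps only rows from the first group and columns from the second. Split the latter matrix into at most $L^2$ pieces, according to the depth of the tying candidate and the depth of the candidate contributing to (8). Each piece has the form
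$$\big(\bar t_{a\omega}\mathbf 1\{a\le a_\omega\}\big)_{a\in\mathcal T(\mathcal F'),\,\omega\in\mathcal F},$$
where $(\mathcal F,\mathcal F')$ is admissible and $a_\omega$ is the last step at whose start $\omega$ is current.

The indicator increases the norm by a factor of at most $L$. Indeed, each initial interval is a union of dyadic intervals of distinct lengths, and for one length the kept entries form a block diagonal pattern. By (6), the entries between different trees thus contribute at most $4L^2\cdot L\cdot L^2t_0$.

The part of $K$ that acts on $g$ has rows $\gamma_ah_a^{\mathsf T}\Gamma$. Splitting the rows by depth and using (6) bounds its norm by $\gamma_*L^{3/2}$. Altogether
$$\|K\|\le Lt_0+4L^5t_0+\gamma_*L^{3/2}\le L^{-11},$$
which is (11).

We now prove (a). The revealed relative signs restrict the prior law of $\zeta$ to a law $\nu_0$ as in Lemma 4, whose blocks are the current supports. Given $\zeta$ and the earlier history, $o_a$ is normal with mean $\sigma_{j(a)}\langle K_a,\zeta\rangle$ and variance $L^{-16}$, where $j(a)$ is the leader of the owner. Let $O$ be the matrix whose row $a$ has the single entry $o_a$ at coordinate $j(a)$. As a function of $\zeta$, the likelihood of the revealed numbers is proportional to $\exp(\zeta^{\mathsf T}J\zeta/2)$, where
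$$J=L^{16}\big(O^{\mathsf T}K+K^{\mathsf T}O-K^{\mathsf T}K\big).$$
Each column of $O$ has at most $L$ non-zero entries, so $\|O\|\le\Delta\sqrt L$. By (11),
$$\|J\|\le2L^{-3/2}+L^{-6}\le1/(4k).$$
This proves (a).

For (b), consider a test $a$ and a preceding history in which all revealed numbers are below $\Delta$ in modulus. By (a), (10) and Lemma 4, $|I_a|\le2L^{-10}$ except with conditional probability $2e^{-L}$. Also $|e_a|<L/2$ except with probability $e^{-L}$. A union bound over the first test at which either bound fails shows that, with probability at least $1-3Ne^{-L}$,
$$|I_a+L^{-8}e_a|<\Delta\qquad\text{for all tests }a.\tag{12}$$

Assume (12). We show by induction that $R=\sum_{\rm current}\sigma_\omega r_\omega(a)+\gamma_aA_a\xi$ at the start of step $a$. Rescalings and the maps $B_a$ preserve this identity. At a test without an owner, $|y_a|<\lambda_a$ and no current candidate is reduced. At a test with owner $\omega$,
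$$y_a=\sigma_\omega t_\omega+I_a+L^{-8}e_a .$$
By (12) and the rule for ties, the method subtracts exactly when the reference run reduces the owner. In that case $\operatorname{sign}(y_a)=\sigma_\omega\operatorname{sign}(t_\omega)$. The identity is again preserved, and (9) follows. ∎

**Theorem 1.** *Assume $V\preceq V_0$ and either (A) or (B). For all $X$ and $Z$, all $k\ge1$ and all $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\|\hat f-X\beta\|^2\le d=L^{120}\,\bar s\,(\bar s/\delta)^{1/k}.$$
*The method uses $(pm)^{O(k)}\operatorname{poly}(n,d)$ operations.*

We count operations in real arithmetic, with sampling and symmetric eigendecomposition taking polynomial time.

*Proof.* On $\mathcal G$ and the event of Lemma 5(b),
$$\hat f-X\beta=(I-A)\xi-\gamma_*^{-1}\sum_{\rm current}\sigma_\omega r_\omega .$$
By (5), the last term has squared norm at most $L^{26}\cdot L^4\cdot LW$.

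The matrix $A$ does not depend on the data and has norm at most one. Since $\operatorname{tr}(A_a-A_{a+1})=\alpha_az_a^{\mathsf T}A_az_a\le\alpha_a$,
$$\|I-A\|_F^2\le2\operatorname{tr}(I-A)\le2\sum_a\alpha_a\le2d/L^4.\tag{13}$$
Gaussian concentration gives $\|(I-A)\xi\|\le\|I-A\|_F+2\sqrt{2L}$ except with probability $e^{-L}$. The error bound follows. The total failure probability is at most $\delta/2+(3N+1)e^{-L}\le\delta$.

The numbers of steps and retained candidates were bounded in the proof of Lemma 1. Only merges with total support size at most $k$ need to be enumerated. At a test, the candidates with $|t_\omega|\ge t_0$ have total weight at most $\eta/t_0^2<1/2$. The products of their weights, summed over all subsets, therefore total at most $2$. A subset of total support size at most $k$ has product at least $M^{-k}$, so there are at most $2M^k$ such subsets. They can be listed by depth-first search. The threshold is found as in Section 4. ∎

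For selection, let $b_*$ be the least distance between distinct points of $\mathcal A$, and put
$$\phi=\min\{\|Xv\|:\ \|v\|=1,\ v\text{ has at most }d\text{ non-zero entries}\}.$$

**Theorem 2.** *Under the assumptions of Theorem 1, suppose that $b_*\phi\ge L^{14}$. Then, with probability at least $1-\delta$,*
$$\|\hat\beta-\beta\|_\infty\le2L/\phi<b_*/2 .$$
*On this event, setting to zero the entries of $\hat\beta$ of modulus below $b_*/2$ gives a vector with exactly the signs of $\beta$. In particular, the method is sign consistent if the assumptions hold with $\delta\to0$.*

*Proof.* Work on $\mathcal G$, and define $H$ and $U$ from the reference run. On the event of Lemma 5(b) they equal the sets computed by the method. The set $U$ contains the support of $\beta$. We show that $|U|\le d$.

The reference run uses at most $L\cdot LW$ candidates, so $|H|\le3L^6W$ by Lemma 1(b). Let $P$ be the projection onto the orthogonal complement of the vectors $B_N\cdots B_az_a$, $a\in H$. If $\omega$ is active at the end and $H_\omega\subseteq H$, then $Pr_\omega=\gamma_*PAXb_\omega$ and $\|r_\omega\|\le1$. Hence
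$$\|PAXb_\omega\|\le L^{13}.$$
By (13), $A$ has at most $8d/L^4$ singular values below $1/2$. So $PA$ has at most $d_1=\lceil d/L^3\rceil$ of them. All these vectors $Xb_\omega$ therefore lie within distance $2L^{13}$ of one subspace $E$ of dimension at most $d_1$.

Suppose that $|U|>2kd_1$. Take a minimal subfamily of these candidates whose supports cover $U$. It has more than $2d_1$ members, and each has a column used by no other member. Let $C$ be the matrix whose columns are the vectors $b_\omega$ of $2d_1$ members. Because of the private columns, its least singular value is at least $b_*$. It has at most $2kd_1\le d$ non-zero rows, so the least singular value of $XC$ is at least $b_*\phi$.

The squared distances of the columns of $XC$ from $E$ then sum to at least $d_1b_*^2\phi^2\ge d_1L^{28}$. They also sum to at most $8d_1L^{26}$, a contradiction. Thus $|U|\le2kd_1\le d$.

Each coordinate of the least squares error on $U$ is $\langle v,g\rangle$, where $\|v\|\le1/\phi$ and $v$ is determined by the history. Lemmas 5(a) and 4 bound all coordinates by $2L/\phi$, except with probability $2pe^{-L}$. The total failure probability is at most $\delta/2+(3N+2p)e^{-L}\le\delta$. ∎

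## 4 Selection of thresholds

It remains to prove (2). We need a threshold that is crossed much more often by single candidates than by sums of several, and near which few candidates lie. An exponentially weighted average over thresholds shows that one exists.

**Lemma 6.** *At every test there is a threshold satisfying (2). It can be found in time polynomial in $L$ and the number of active candidates.*

*Proof.* At a test, $\sum w_\omega t_\omega^2\le\eta$. The candidates with $|t_\omega|\ge t_0$ therefore have weight at most $\mu/100$. Also $|t_\omega|\le k$ and $w_\omega\ge M^{-k}$ for all active $\omega$, and some $|t_\omega|$ exceeds $1/2$.

Let $1/\tau$ be the largest multiple of $1/(2k)$ for which
$$S:=\sum_{|t_\omega|\ge t_0}w_\omega e^{|t_\omega|/\tau}\le\mu .$$
Then $0<1/\tau\le2k\log M\le L$, and $S\ge\mu e^{-1/2}\ge\mu/2$. Candidates with $|t_\omega|<3\tau$ contribute at most $e^3\mu/100\le S/2$ to $S$.

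Let $\Lambda$ be the set of multiples of $2\Delta$ in $[\tau,k]$. For $\lambda\in\Lambda$, let $F(\lambda)$ be the weight of the active candidates with $|t_\omega|\ge\lambda+\Delta$. Let $T(\lambda)$ be the weight of those that would tie.

If $|t_\omega|\ge3\tau$, the interval $[|t_\omega|-2\tau,\,|t_\omega|-\tau]$ contains at least $\tau/(4\Delta)$ points of $\Lambda$. Each candidate ties for at most one $\lambda\in\Lambda$. Hence
$$\sum_{\lambda\in\Lambda}e^{\lambda/\tau}F(\lambda)\ge\frac{\tau}{4\Delta}\cdot\frac{S}{2e^2}\ge\frac{\tau S}{60\Delta},\qquad\sum_{\lambda\in\Lambda}e^{\lambda/\tau}T(\lambda)\le2S.\tag{14}$$
Since $2QS\le1$, the total weight of the merged candidates at threshold $\lambda$ is at most
$$e^{-(\lambda-\Delta)/\tau}\sum_{\ell\ge2}\frac{(2Q)^{\ell-1}S^\ell}{\ell!}\le4QS^2e^{-\lambda/\tau}.$$
There are at most $k/\Delta$ points in $\Lambda$. By (14), some $\lambda\in\Lambda$ satisfies
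$$T(\lambda)+4QS^2e^{-\lambda/\tau}\le\Big(\frac{120\Delta}{\tau}+\frac{240\,kQS}{\tau}\Big)F(\lambda)\le L^{-5}F(\lambda).$$
The left side is positive, so $F(\lambda)>0$. Moreover $F(\lambda)\le\mu/100$ and $\lambda\ge\tau\ge1/L$. We find $\lambda$ by checking the displayed inequality at each point of $\Lambda$. ∎

## 5 High-dimensional matrix $Z$ ($q>n$)

Neither theorem restricts $q$. If $D\preceq D_0$ with $D_0$ positive definite, and $\sigma_\varepsilon\le\sigma_0$, we take $V_0=ZD_0Z^{\mathsf T}+\sigma_0^2I$. In the original coordinates, the norm used above is then
$$v^{\mathsf T}V_0^{-1}v=\min_u\big\{\sigma_0^{-2}\|v-Zu\|^2+u^{\mathsf T}D_0^{-1}u\big\}.$$
This is the quadratic part of the weighted criterion in [9]. No variance component is estimated. If $q<n$, one may instead project onto the orthogonal complement of the columns of $Z$, as in the first method of [9]. Then only $\sigma_0$ is needed.

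We can now answer the question of Section 1 for the effects used in the simulations of [9].

**Corollary 1.** *Fix $c>0$ and $\epsilon\in(0,1)$. Let $p\le n^c$, and let $s$ be a known integer with $1\le s\le\min\{n^{1-\epsilon},p/4\}$. Let $\beta$ be the indicator of a uniformly random set of $s$ columns. Let $q$ be arbitrary and $V\preceq V_0$. After multiplication by $V_0^{-1/2}$, suppose that the columns of $X$ have norm at most $n^c$, and that every set of at most $n^{1-\epsilon/2}$ columns has least singular value at least $(\log n)^{15}$. Then, for large $n$, a polynomial-time method recovers $\beta$ with probability at least $1-1/n$.*

*Proof.* Apply Theorem 2 to independent Bernoulli$(s/p)$ effects, with $k=\lceil12/\epsilon\rceil$ and $\delta=1/(n\sqrt{8s})$. Then $L=O(\log n)$. For large $n$ we have $d\le n^{1-\epsilon/2}$ and $\phi\ge L^{14}$.

By Stirling's bounds, the Bernoulli support has exactly $s$ elements with probability at least $1/\sqrt{8s}$. Given this event it is uniform, and the failure probability is at most $\delta\sqrt{8s}=1/n$. ∎

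With columns of the usual norm $\sqrt n$, the corollary allows sparse eigenvalues of $X^{\mathsf T}X/n$ as small as $(\log n)^{30}/n$. In particular, pairs of regressors may have correlation tending to $\pm1$.

## 6 Conclusion

For independent discrete fixed effects with known distributions, no design creates a polynomial gap between efficient prediction and the benchmark $s\log p$ of exhaustive search. For every $\epsilon>0$, Theorem 1 gives error $s^{1+\epsilon}$ times logarithmic factors in polynomial time. Taking $k=\lceil\log(s/\delta)\rceil$ gives error $s$ times logarithmic factors in quasi-polynomial time. Theorem 2 replaces the irrepresentable condition by a lower bound on sparse singular values.

These orders cannot be improved in general, apart from the factor $s^\epsilon$ and the logarithms. Already for $X=I$, unit noise and Bernoulli effects, every estimator has risk at least a constant multiple of $s$. In that model $b_*\phi=1$, and exact selection is impossible.

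The method is not convex. Its logarithmic factors have not been optimised and are too large for practical use, and we report no simulations. The effects must have known distributions or, with random signs, moduli in a small known set. We do not know whether nearly linear sparsity is attainable on every design when the values on a random support are arbitrary real numbers.
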